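# Random $k$-SAT and NAE $k$-SAT: The Shape of the Scaling Window as $k\to\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Achlioptas and Moore used two moments to bound the thresholds of random $k$-SAT and random Not-All-Equal (NAE) $k$-SAT. We determine how close to each other upper and lower bounds of this kind can ever be. Our clauses consist of $k$ independent random literals on $n$ variables, where $k\to\infty$ arbitrarily slowly and $k\le 2\log_2 n$. We prove that the number of clauses at which the last solution disappears is asymptotically a deterministic number, plus a Gumbel variable, plus an independent Gaussian, and we compute both scales. The scaling window has width $\Theta(2^k+k\sqrt n)$ for $k$-SAT and $\Theta(2^k+k\sqrt n/2^k)$ for NAE $k$-SAT. Its shape changes from Gaussian to Gumbel at $k\sim\frac12\log_2 n$ and at $k\sim\frac14\log_2 n$, respectively. For fixed $k$, the Gaussian law holds up to an error that vanishes as $k$ grows.

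## 1 Introduction

When Erdős and Rényi found the connectivity threshold of a random graph, they also found the limiting probability of connectivity at every point of the transition. For random satisfiability with $k\ge3$, such a description has been available only for clauses longer than $\log_2 n$. In this paper we extend it to all shorter clause lengths that tend to infinity.

Let $a_1,a_2,\dots$ be independent clauses, each a string of $k$ independent uniform literals on $n$ variables, and let $F(n,m)$ consist of the first $m$. In $k$-SAT, a solution must give every clause a true literal. In NAE $k$-SAT, it must give every clause a true literal and a false one. Let $M$ be the least $m$ for which $F(n,m)$ has no solution.

For fixed $k$, Achlioptas and Moore [1] confined $M$, with high probability (w.h.p.), to an interval of length $O(2^kn)$ for $k$-SAT and $O(n)$ for NAE $k$-SAT. Later work shortened these intervals a great deal. The final limit on such improvements is the random fluctuation of $M$ itself, which is what we determine.

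Define $p$ and $\theta$ as in Table 1, so that $p$ is the probability that a given assignment violates a random clause. Put

$$\tau=\theta\,k\ln 2\,\sqrt{n/2},\qquad \delta=\min(2^k,n)^{-0.9}.$$

Let $\mathcal N$ be a standard Gaussian, and let $\mathcal G$ be independent of it with $\Pr[\mathcal G\le u]=\exp(-e^{-u})$.

**Theorem 1.** *Let $k=k(n)\to\infty$ with $k\le2\log_2 n$. For each of the two problems there is a deterministic sequence $m^*=(1+O(\delta))\,n\ln 2/p$ such that*

$$\sup_m\Big|\Pr[F(n,m)\text{ has no solution}]-\Pr\big[m^*+\mathcal G/p+\tau\mathcal N\le m\big]\Big|\to0 .$$

| | $p$ | $\theta$ | Width of the window | Gaussian if | Gumbel if |
|---|---|---|---|---|---|
| $k$-SAT | $2^{-k}$ | $1$ | $\Theta(2^k+k\sqrt n)$ | $2^k\ll k\sqrt n$ | $2^k\gg k\sqrt n$ |
| NAE $k$-SAT | $2^{1-k}$ | $2^{-k-1}$ | $\Theta(2^k+k\sqrt n/2^k)$ | $4^k\ll k\sqrt n$ | $4^k\gg k\sqrt n$ |

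*Table 1: The scaling window for $k\to\infty$, $k\le 2\log_2 n$.*

The theorem says exactly how far threshold bounds can be improved in this range.

**Corollary 1.** *Under the same assumptions, there is a deterministic interval of length $L$ that contains $M$ w.h.p. if and only if $L/(2^k+\tau)\to\infty$.*

For $k$-SAT, longer clauses only widen the window. For NAE $k$-SAT, the window first shrinks to far below $\sqrt n$. It reaches its smallest order, $n^{1/4}\sqrt{\ln n}$, at some $k\sim\frac14\log_2 n$.

Since $k$ may grow arbitrarily slowly, we also obtain a statement about fixed $k$.

**Corollary 2.** *For every $\gamma>0$ there is a $k_0$ such that, for both problems, every fixed $k\ge k_0$ and all sufficiently large $n$,*

$$\sup_u\big|\Pr[M\le \operatorname{median}(M)+u\tau]-\Pr[\mathcal N\le u]\big|\le\gamma .$$

Indeed, if this failed we could choose counterexamples with $k\to\infty$ and with $n$ so large that $p\tau\to\infty$, contradicting Theorem 1.

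We do not prove an exact central limit theorem for any fixed $k$. We also give no formula for $m^*$ that is accurate to within the window. All our statements concern the model with independent literals.

### 1.1 The second moment method and what symmetry is worth

A main theme of [1] is that symmetry under complementation reduces variance, by removing the pull of each variable towards its majority sign. Theorem 1 measures this effect. In $k$-SAT, the pull accounts for the whole Gaussian term. In NAE $k$-SAT it is absent, and the Gaussian term is smaller by a factor of $2^{k+1}$.

We use two moments of the number of solutions only to get close to the threshold. There we count *clusters* of solutions and bound the variance of the *logarithm* of their number. This gives the fluctuations without computing the mean, a calculation that would need more and more correction terms as $k$ decreases.

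### 1.2 Organization of the paper

Section 2 reviews earlier work, and Section 3 explains the two scales informally. Section 4 states five lemmata. From them we derive a variance bound in Section 5 and Theorem 1 in Section 6. The lemmata are proved in Sections 7 to 9. Section 10 lists open questions.

## 2 Related Work

### 2.1 Fixed clause length

Achlioptas and Peres [2] located the $k$-SAT threshold density within $O(k)$, and Ding, Sly and Sun [7] determined it for large $k$. Coja-Oghlan and Panagiotou [6] located the NAE threshold within $o_k(1)$, by counting clusters conditionally on the degree sequence. The existence of a limiting threshold for every $k\ge3$ is due to Carenini [4] for $k$-SAT and to Zakharov [18] for NAE $k$-SAT.

Friedgut [9] showed that the $k$-SAT window has width $o(n)$, and Wilson [17] that it has width $\Omega_k(\sqrt n)$. Recent preprints of OpenAI [15] prove $\operatorname{Var}M=\Theta_k(n)$ for $k$-SAT with distinct variables in each clause. These results give the order of the window in $n$. Corollary 2 gives its leading constant and its shape for large $k$.

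### 2.2 Growing clause length

Frieze and Wormald [10] found the $k$-SAT threshold when $k-\log_2 n\to\infty$. In the same range, Coja-Oghlan and Frieze [5] proved the Gumbel law, which is the closest precedent for Theorem 1. There the solutions near the threshold are isolated, and their number is asymptotically Poisson. Liu, Gao and Xu [12] located the threshold for $k\ge(\frac12+\gamma)\log_2 n$, without a limit law.

Several of our tools are borrowed. The separation of clusters by a first moment bound comes from [13, 3], and the balanced weights of Section 9 are a variant of those in [2]. Section 7 carries out one step of survey propagation [14] rigorously, in the manner of Talagrand's cavity arguments [16]. Estimates based on deleting a variable are also used in the recent work on the hitting time [15].

## 3 The scaling window: first look

This section is heuristic and is not used in the proofs.

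Near the threshold, the solutions form small clusters that are far apart. A new clause destroys each cluster with probability about $p$, almost independently of the others. If $W$ clusters are present, the last one should therefore disappear after $(\ln W+\mathcal G)/p$ further clauses. It remains to see how $\ln W$ fluctuates.

### 3.1 Random $k$-SAT

Suppose that $x$ has $d^+$ positive and $d^-$ negative occurrences, and let $B_x=d^+-d^-$. Of the clusters of the formula without $x$, a fraction of about $(1-2p)^{d^\mp}$ permits the value $x=\pm1$. So the mean value of $x$ is about $pB_x$. Clauses that agree with these biases destroy fewer clusters. Summing this effect gives $\ln W\approx\text{const}+\frac12p^2\sum_xB_x^2$, which has standard deviation $p\tau$.

### 3.2 Random NAE $k$-SAT

Now the two values of $x$ are equally likely. Let $B_x$ be the degree of $x$ minus the average degree. The degree matters only through the fraction of clusters in which $x$ can take both values, which is about $\theta(1-pB_x)$. Clauses containing $x$ do not destroy those clusters. This gives $\ln W\approx\text{const}-\frac12\theta p^2\sum_xB_x^2$, and the standard deviation is again $p\tau$.

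## 4 Groundwork

### 4.1 Clusters

Asymptotic notation refers to a sequence of pairs $(n,k)$ as in Theorem 1, and is uniform in $m$ over the stated ranges. Note that $n\delta\ge n^{0.1}$ and $2^{-0.9k}\le\delta\le2^{-0.45k}$. Set

$$s=p\tau,\qquad K=n^{100},\qquad \varepsilon=2^{1-k/10},\qquad m_\pm=\lceil n(\ln2\pm\delta)/p\rceil .$$

We call a quantity *negligible* if it is $O(n^{-20})$.

Truth values are $\pm1$. We will also meet formulas with $n'$ variables, where $n-\ln^2n\le n'\le n$, and with clauses shorter than $k$. In both problems, deleting literals from a clause makes it more restrictive.

For any formula $F$, let $W(F)$ be the largest number of solutions with pairwise Hamming distances greater than $n/4$. For a clause $a$, define

$$X(F)=\ln\big(1+W(F)/K\big)\in[0,n],\qquad \Delta_a=X(F)-X(F\wedge a)\ge0 .$$

The *overlap* of two assignments is $\rho=\frac1{n'}\sum_x\sigma_x\sigma'_x$. Suppose that

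(T1) any two solutions have $|\rho|\le4\sqrt\delta$ or $|\rho|\ge1-2\delta$.

Then being within distance $n/4$ is an equivalence relation on solutions. Its classes are the *clusters*, and $W$ is their number. A variable is *frozen* in a cluster if it is constant there, and *free* otherwise. We call $F$ *tidy* if (T1) holds and

(T2) every cluster has at most $\delta n'$ free variables.

Adding clauses preserves tidiness.

For a tidy formula, fix one *representative* solution in each cluster. Each representative has $|\rho|\le4\sqrt\delta$ with all representatives except itself and at most one other. We call the excluded pairs *exceptional*.

Let $\xi_x(c)$ be the frozen value of $x$ in the cluster $c$, or $0$ if $x$ is free. Let $\zeta_x(c)$ indicate that $x$ is free. Writing $\operatorname{av}_x$ for the average over variables, put

$$\varphi(c)=\operatorname{av}_x\zeta_x(c),\qquad R(c,c')=\operatorname{av}_x\xi_x(c)\xi_x(c'),\qquad \Phi(c,c')=\operatorname{av}_x\zeta_x(c)\zeta_x(c').$$

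Then $\varphi,\Phi\le\delta$, and $|R|\le5\sqrt\delta$ for non-exceptional pairs.

Brackets $\langle\cdot\rangle$ denote the average over one uniform cluster, or over two independent ones. We write $\mathbf E^*$ for expectation restricted to the event that the formula is tidy and $W\ge\sqrt K$. On that event, exceptional pairs have mass at most $2n^{-50}$.

### 4.2 Strategy and tools

The first two lemmata say that near the threshold the formula is tidy, and that it initially has many clusters.

**Lemma 1.** *If $n-\ln^2n\le n'\le n$ and $pm\ge n(\ln2-2\delta)$, then $F(n',m)$ is tidy with probability at least $1-\exp(-n^{0.1}/2)$.*

**Lemma 2.** *W.h.p. $W(F(n,m_-))\ge e^{n\delta/5}$.*

The next two limit the damage that one clause can do.

**Lemma 3.** *Let $\mathcal S$ be a set of at least $n^{20}$ representatives of a tidy formula, and draw at least $k/2$ independent uniform literals. With probability at least $1-2^{-k^2/25}$, at most an $\varepsilon$ fraction of $\mathcal S$ gives all these literals the same value.*

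**Lemma 4.** *Let $F=F(n,m)$ with $m_--1\le m\le m_+$, and let $a$ be a new random clause. Then $\mathbf E[\Delta_a^2;\,\Delta_a>1]\le p^{10}$.*

The last lemma makes Section 3 precise. For $k$-SAT, let $B_x$ be the number of positive occurrences of $x$ minus the number of negative ones. For NAE $k$-SAT, let $B_x$ be the number of occurrences of $x$ minus the average number.

**Lemma 5 (Cavity lemma).** *Let $2^k<n$ and $F=F(n,m)$ with $m_--1\le m\le m_+$. Up to additive errors $O(k^2/n)$,*

$$\mathbf E^*\langle\zeta_x\rangle^2=O(p^2),\qquad \mathbf E^*\langle R^2+\Phi^2\rangle=o(\theta^2p),$$

*and, for some deterministic $\theta_0$,*

$$\begin{aligned}\mathbf E^*\big(\langle\xi_x\rangle-pB_x\big)^2&=o(p)&&\text{for $k$-SAT},\\ \mathbf E^*\big(\langle\zeta_x\rangle-\theta_0+\theta pB_x\big)^2&=o(p^3)&&\text{for NAE $k$-SAT}.\end{aligned}$$

We will compare $X$ with an explicit statistic. For literals $\ell,\ell'$, define $\chi(\ell,\ell')$ as follows.

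- For $k$-SAT, it is the product of their signs if they have the same variable, and $0$ otherwise.
- For NAE $k$-SAT, it is $1/n-\mathbf 1[\text{they have the same variable}]$.

Put

$$H(a,b)=\sum_{\ell\in a}\sum_{\ell'\in b}\chi(\ell,\ell'),\qquad g(F(n,m))=\theta p^2\sum_{i<j\le m}H(a_i,a_j).$$

We use two standard results. The Efron–Stein inequality [8] states that a function $f$ of independent variables satisfies

$$\operatorname{Var}f\le\sum_i\mathbf E\operatorname{Var}(f\mid\text{all variables but the $i$th}).$$

Hall's theorem [11] concerns i.i.d. variables $a_i$ and a symmetric kernel $H$, which may depend on $m$, with $\mathbf E[H(a,b)\mid a]=0$. Let $H_2(a,a')=\mathbf E_bH(a,b)H(b,a')$. If

$$\mathbf EH_2^2+\mathbf EH^4/m=o\big((\mathbf EH^2)^2\big),$$

then $\sum_{i<j\le m}H(a_i,a_j)$ is asymptotically normal with mean $0$ and variance $\frac12m^2\mathbf EH^2$.

In our case $\mathbf EH^2\sim k^2/n$, $H_2=\pm(k/n)H$ and $|H|\le k^2$. The condition therefore reduces to $1/n+k^2n/m\to0$, which holds. Hence, for $m_-\le m\le m_+$,

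$$g/s\Rightarrow\mathcal N. \tag{1}$$

## 5 Bounding the Variance

Let $m_-\le m\le m_+$ and $F=F(n,m-1)$, and let $a=(\ell_1,\dots,\ell_k)$ be a new clause. We write $\mathbf E_a$ and $\operatorname{Var}_a$ for moments conditional on $F$, and put $w=W/(K+W)$.

The increment of $g$ is $\partial_ag=\sum_ig_{\ell_i}$. For a literal $\ell$ on the variable $x$, we have $g_\ell=p^2\operatorname{sign}(\ell)B_x$ for $k$-SAT and $g_\ell=-\theta p^2B_x$ for NAE $k$-SAT. Since $\mathbf EB_x^4=O((km/n)^2)$,

$$\big\|\,m\,\mathbf E_a(\partial_ag)^2\big\|_{L^2}=O(s^2). \tag{2}$$

**Proposition 1.** *We have $m\,\mathbf E\operatorname{Var}_a(\Delta_a+w\,\partial_ag)=o(1+s^2)$ and $\mathbf E(\Delta_a-p)_+=o(p)$.*

**Proof.** Formulas that are not tidy contribute negligibly, by Lemma 1. So do formulas with $W<\sqrt K$, since they have $\Delta_a,w\le K^{-1/2}$. We may therefore work with $\mathbf E^*$.

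*Removing the logarithm.* Let $\kappa$ be the fraction of clusters that $a$ destroys, so that $\Delta_a=-\ln(1-w\kappa)$. This is at most the fraction of representatives violating $a$, so $\mathbf E_a\kappa\le p$.

Let $\hat\kappa\le\kappa$ be the fraction of clusters in which all literals of $a$ are frozen, to values that violate $a$. For $k$-SAT, $\hat\kappa=\kappa$. For NAE $k$-SAT, any other destroyed cluster has all $k$ literals free. Thus $\mathbf E_a(\kappa-\hat\kappa)\le\delta^k$.

With $\psi(t)=-\ln(1-wt)-wt$, write

$$\Delta_a=w\hat\kappa+\psi(\min(\kappa,\varepsilon))+r_a,\qquad 0\le r_a\le\kappa-\hat\kappa+\Delta_a\mathbf 1[\kappa>\varepsilon]. \tag{3}$$

Lemmata 3 and 4 give $\mathbf E^*r_a^2=O(p^{10})$, and $mp^{10}=o(s^2)$. On $[0,\varepsilon]$ the function $\psi$ is $2\varepsilon$-Lipschitz, and $\psi(t)\le\varepsilon t$. It therefore suffices to prove

$$m\,\mathbf E^*\operatorname{Var}_a(\hat\kappa+\partial_ag)=o(1+s^2),\qquad \mathbf E^*\operatorname{Var}_a\hat\kappa=o(p^2). \tag{4}$$

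To see this, note that the first bound and (2) give $m\,\mathbf E^*\operatorname{Var}_a\kappa=O(1+s^2)$. The middle term of (3) then contributes $O(\varepsilon^2(1+s^2))$ to the first claim. The second claim follows from (3), the second bound in (4), and $\mathbf E_a\kappa\le p$.

*An orthogonal expansion.* For a literal $\ell$ on $x$, let

$$u_\ell=1-\operatorname{sign}(\ell)\xi_x-\zeta_x .$$

This equals $2$ if $\ell$ is frozen to false, and $0$ otherwise. In both problems $\hat\kappa=p\langle\prod_iu_{\ell_i}\rangle$. For NAE $k$-SAT this uses the symmetry $c\mapsto-c$.

The mean of $u_\ell$ over $\ell$ is $\bar u=1-\varphi$. The covariance of $u_\ell(c)$ and $u_\ell(c')$ is

$$Q=R+\Phi-\varphi(c)\varphi(c').$$

Always $|Q|\le1$, and $|Q|\le6\sqrt\delta$ for non-exceptional pairs. Expanding each $u_{\ell_i}$ around $\bar u$ gives orthogonal terms, and those of degree $j$ have total variance

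$$p^2\binom kj\big\langle(\bar u(c)\bar u(c'))^{k-j}Q^j\big\rangle .$$

Summing over $j\ge1$ gives $\operatorname{Var}_a\hat\kappa=O(p^2k\sqrt\delta)$, which is the second bound in (4). If $2^k\ge n$ it also proves the first, because then $mp^2k\sqrt\delta\to0$ and $s\to0$.

Now let $2^k<n$, and put $L_\ell=\langle\bar u^{k-1}u_\ell\rangle$. Up to a negligible term,

$$\operatorname{Var}_a(\hat\kappa+\partial_ag)\le kp^2\operatorname{Var}_\ell\big(L_\ell+g_\ell/p\big)+k^2p^2\langle Q^2\rangle. \tag{5}$$

We have $Q^2\le3(R^2+\Phi^2+\delta^4)$ and $\delta^4=o(p^3)$. So Lemma 5 gives $\mathbf E^*\langle Q^2\rangle=o(\theta^2p)+O(k^2/n)$.

For the linear term, use $\bar u^{k-1}=1+O(k\delta)$. Up to a quantity that does not depend on $\ell$,

$$L_\ell+g_\ell/p=\begin{cases}-\operatorname{sign}(\ell)\big(\langle\xi_x\rangle-pB_x\big)+O(k\delta+\langle\zeta_x\rangle)&\text{for $k$-SAT},\\ -\big(\langle\zeta_x\rangle-\theta_0+\theta pB_x\big)+O(k\delta\langle\zeta_x\rangle)&\text{for NAE $k$-SAT}.\end{cases}$$

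In the second line, $\langle\bar u^{k-1}\xi_x\rangle$ vanishes by symmetry. By Lemma 5 and $k^2\delta^2=o(p)$, each line has mean square $o(\theta^2p)+O(k^2/n)$.

Since $m=O(n/p)$, multiplying (5) by $m$ and taking $\mathbf E^*$ gives $o(nk^2p^2\theta^2)+O(k^4p)=o(s^2+1)$. $\square$

## 6 Proof of Theorem 1

Write $X_m=X(F(n,m))$, and let $o_P$ refer to convergence in probability. Choose $\omega\to\infty$ so slowly that

- $\omega\le\sqrt{\ln n}$ and $\omega k\delta\to0$;
- $\omega\,\mathbf E(\Delta_a-p)_+=o(p)$, uniformly in Proposition 1.

Then $\omega(1+s)+\ln K=o(n\delta)$.

### 6.1 The number of clusters

By Lemma 2, $\mathbf EX_{m_-}\ge n\delta/6$. When $pm\ge n\ln2$, the expected number of solutions is at most $1$, so $\mathbf EX_m\le1/K$. By Proposition 1, $\mathbf EX_m$ falls by at most $2p$ per step. Hence there is an $m_1$ with

$$m_-\le m_1\le\lceil n\ln2/p\rceil,\qquad \mathbf EX_{m_1}=\omega(1+s)+O(1).$$

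Efron–Stein, Proposition 1 and (2) give $\operatorname{Var}X_{m_1}=O(1+s^2)$. So $X_{m_1}=(1+o_P(1))\,\omega(1+s)$. In particular, the quantity $w$ for $F(n,m_1-1)$ tends to $1$ in probability.

A second application of Efron–Stein gives

$$\operatorname{Var}(X_{m_1}-g)\le2m_1\mathbf E\operatorname{Var}_a(\Delta_a+w\partial_ag)+2m_1\mathbf E\big[(1-w)^2\,\mathbf E_a(\partial_ag)^2\big]=o(1+s^2).$$

The last term is bounded using (2) and the Cauchy–Schwarz inequality.

Let $W_1$ be the number of clusters of $F(n,m_1)$, where for NAE $k$-SAT we count $c$ and $-c$ once. Define $m^*$ by $p(m^*-m_1)=\ln K+\mathbf EX_{m_1}$, subtracting $\ln 2$ on the right for NAE $k$-SAT. Then $m^*=(1+O(\delta))n\ln2/p$, and

$$\ln W_1=p(m^*-m_1)+g+o_P(1+s). \tag{6}$$

### 6.2 The last cluster

By passing to subsequences, it suffices to treat two cases.

*Case 1: $s\le\ln^2n$.* Here $2^k\ge n^{1/5}$. W.h.p. $F(n,m_1)$ is tidy and $\ln n\le\ln W_1\le\ln^3n$. Condition on such a formula, fix $u$, and add $t=\lfloor(\ln W_1+u)/p\rfloor$ clauses.

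Consider a fixed number $j$ of the $W_1$ clusters. They all survive if their representatives do, which has probability at least $(1-jp)^t$.

In the other direction, a clause destroys a given cluster through frozen literals with probability at least $p(1-k\delta)$. It is violated by two given representatives with probability $O(p^2)$. So all $j$ clusters survive with probability at most $(1-jp(1-k\delta)+O(j^2p^2))^t$.

Since $(k\delta+p)\,pt\to0$, both bounds are $(1+o(1))e^{-jpt}$. The $j$th factorial moment of the number of survivors therefore tends to $e^{-ju}$, so this number is asymptotically Poisson with mean $e^{-u}$. Thus, conditionally on $F(n,m_1)$,

$$p(M-m_1)-\ln W_1\Rightarrow\mathcal G. \tag{7}$$

*Case 2: $s>\ln^2n$.* Now $\ln K=o(s)$, and $\ln W_1=O(\omega s)$ w.h.p. Fix $\gamma>0$. After $t=\lceil(\ln W_1+\gamma s)/p\rceil$ further clauses, the conditional expected number of surviving clusters is at most $W_1e^{-pt(1-k\delta)}=o(1)$.

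For the other direction, let $T=\lceil2\omega(1+s)/p\rceil$. Then $m_1+T\le m_+$, and for every $t\le T$,

$$X_{m_1+t}\ge X_{m_1}-pt-\sum_{m_1\le m<m_1+T}(X_m-X_{m+1}-p)_+ .$$

The sum has expectation $o(s)$ by the choice of $\omega$. So w.h.p. $X_{m_1+t}>0$, and hence a solution exists, whenever $pt\le X_{m_1}-\gamma s$. Since $\gamma$ was arbitrary,

$$p(M-m_1)=\ln W_1+o_P(s). \tag{8}$$

Now combine (1) and (6) with (7) or (8). Along any subsequence on which $s/(1+s)$ converges, the variables

$$\frac{p(M-m^*)}{1+s}\qquad\text{and}\qquad\frac{\mathcal G+s\mathcal N}{1+s}$$

have the same limit law. This law is continuous, so the distribution functions converge uniformly. This proves Theorem 1. The limit law also has unbounded support, which gives Corollary 1. $\square$

## 7 Proof of Lemma 5

Here $\delta=2^{-0.9k}$. Put

$$q=2^{1-k},\qquad D=km/n,\qquad \eta^2=k^2p\sqrt\delta .$$

Then $pD=k\ln2+O(k\delta)$ and $\eta^2=o(p)$. Also $k^2\delta$ and $k^4p$ are $o(\eta)$.

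### 7.1 Removing two variables

Fix distinct variables $x,y$, and condition on the positions and signs of their occurrences. We call this information the *pattern*. Given the pattern, all other literals are independent and uniform on the other $n-2$ variables.

Let $F'$ consist of the clauses that avoid $x$ and $y$. Call a clause *special* if at least two of its positions hold $x$ or $y$. Let $F^\circ$ be $F$ without the special clauses.

For $z\in\{x,y\}$ and $v=\pm1$, let $d_{z,v}$ count the clauses of $F^\circ$ that contain $z$ and that $z=v$ does not satisfy on its own. For NAE $k$-SAT these are all the clauses of $F^\circ$ containing $z$.

By Chernoff's bound, with probability $1-e^{-\Omega(k^2)}$ we have $|d_{z,v}-pD/q|\le k\sqrt D$ for all $z,v$, and there are at most $k^3$ special clauses. Since $pB_x$ has bounded fourth moment, the other patterns contribute $o(p^3)$ to every quantity in the lemma. We discard them.

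Define $\pi_{z,v}=(1-q)^{d_{z,v}}$ and $\pi=(1-q)^{pD/q}$. Then

$$\pi=2^{-k}(1+O(k\delta)),\qquad \pi_{z,v}=\pi\big(1+pD-qd_{z,v}+O(k^3p)\big). \tag{9}$$

By Lemma 1, we may assume that $F'$ is tidy. Each cluster of $F^\circ$ or of $F$ then consists of the extensions of one cluster of $F'$, so $W(F')\ge W(F)$. It thus suffices to work on the event that $F'$ is tidy with $W(F')\ge\sqrt K$. Averages over an empty set of clusters are taken to be $0$.

We next dispose of the special clauses. Suppose that one has $j$ positions on $\{x,y\}$. A solution in a given cluster of $F^\circ$ can violate it only if the frozen literals among the other $k-j$ all have the same value. This has probability at most $2(\frac12+\delta)^{k-j}=O(2^jp)$.

Let $\nu$ be the fraction of clusters of $F^\circ$ that are altered or destroyed by special clauses. Averaging over patterns,

$$\mathbf E\nu=O\Big(pm\sum_{j\ge2}\binom kj(4/n)^j\Big)=O(k^2/n).$$

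The cluster average of a function bounded by $1$ changes by at most $\min(4\nu,2)$. So, at a mean square cost of $O(k^2/n)$, we may replace $F$ by $F^\circ$.

### 7.2 Extending a cluster

From now on we condition on $F'$ as well as on the pattern. Brackets $\langle\cdot\rangle'$ average over the clusters of $F'$. We write $O_2(\beta)$ for a random variable whose conditional $L^2$ norm is $O(\beta)$.

Each clause of $F^\circ\setminus F'$ consists of a literal on some $z\in\{x,y\}$ and a string $b$ of $k-1$ random literals. Given a cluster $c$ of $F'$, we say that the clause

- *forbids* $(z,v)$ if all of $b$ is frozen, and these values together with $z=v$ violate the clause;
- is *open* if $b$ has a free literal and its frozen literals alone do not satisfy the clause.

Let $A_{z,v}(c)$ indicate that no clause forbids $(z,v)$. Let $T(c)$ indicate that at least two clauses are open.

If some solution in $c$ extends by $(x,y)=(v,v')$, then $A_{x,v}A_{y,v'}=1$. The converse holds when $T(c)=0$. Indeed, the single open clause, if there is one, can be satisfied by choosing a solution in $c$ that gives one free literal a suitable value.

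For nonempty $I\subseteq\{x,y\}\times\{\pm1\}$, let $A_I$ and $\pi_I$ be the corresponding products. We claim three estimates:

$$\langle A_I\rangle'=\pi_I(1+O_2(\eta)), \tag{10}$$

$$\langle A_IT\rangle'=O_2(k^4\delta^2\pi_I), \tag{11}$$

$$\Pr\big[W(F^\circ)<c_0p^2W(F')\big]\le2^{-k^2/30}, \tag{12}$$

where $c_0>0$ is an absolute constant. In the second moments below, exceptional pairs contribute negligibly even after division by $\pi_I^2=\Omega(n^{-8})$.

**Proof of (10).** A clause counted by $d_{z,v}$ forbids $(z,v)$ in $c$ with probability

$$q_c=q(1-\varphi(c))^{k-1}=q(1+O(k\delta)),$$

and it never forbids both values. There are $O(k/p)$ clauses, so $\mathbf EA_I(c)=\pi_I(1+O(k^2\delta))$.

Let $f\ge1-2\delta$ be the fraction of variables frozen in both $c$ and $c'$. A clause that can forbid $(z,v)$ and $(z,v')$ forbids the first in $c$ and the second in $c'$ with probability

$$q^2(f+vv'R)^{k-1}. \tag{13}$$

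For a non-exceptional pair, this is $q_cq_{c'}+O(q^2k\sqrt\delta)$. Multiplying over the clauses gives

$$\mathbf E[A_I(c)A_I(c')]=(1+O(\eta^2))\,\mathbf EA_I(c)\,\mathbf EA_I(c'),$$

and (10) follows.

**Proof of (11).** Take a non-exceptional pair and condition on $A_I(c)=A_I(c')=1$. The clauses remain independent, and each is conditioned on an event of probability $1-O(p)$.

A clause is open for $c$ with probability $O(k\delta(\frac12+\delta)^{k-2})=O(k\delta p)$. It is open for both clusters with probability $O(k\delta(\frac14+O(\sqrt\delta))^{k-2})=O(k\delta p^2)$.

If both clusters have two open clauses, these two pairs of clauses share zero, one or two members. Hence $T(c)T(c')=1$ has conditional probability

$$O\big((k^2\delta)^4+(k^2\delta)^2k^2\delta p+(k^2\delta p)^2\big)=O(k^8\delta^4).$$

**Proof of (12).** Extend every representative of $F'$ by $x=y=1$. Add, one at a time, the $d=d_{x,1}+d_{y,1}$ clauses that these extensions could violate. Note that $qd=2k\ln2+o(1)$.

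The $i$th clause removes a fraction $\kappa_i$ of the current survivors, with conditional mean at most $q$. Let $\kappa_i'=\min(\kappa_i,\varepsilon)$. The conditional mean of $e^{k^2\kappa_i'}$ is at most $\exp(k^2q(1+k^2\varepsilon))$. So, with probability at least $1-2e^{-k^2}$, we have $\sum_i\kappa_i'\le qd+1$, and then

$$\prod_i(1-\kappa'_i)\ge e^{-(1+\varepsilon)(qd+1)}\ge c_0p^2 .$$

On this event, at least $c_0p^2\sqrt K\ge n^{20}$ representatives survive until the first step with $\kappa_i>\varepsilon$. By Lemma 3, the probability that the event holds and such a step occurs is at most $d\,2^{-k^2/25}$. Distinct survivors lie in distinct clusters of $F^\circ$, which proves (12).

### 7.3 The marginals

Put $S_z=A_{z,1}+A_{z,-1}-A_{z,1}A_{z,-1}$ and $Y_z=A_{z,1}-A_{z,-1}$. An average over the clusters of $F^\circ$ is a ratio with denominator $W(F^\circ)/W(F')$. Apart from clusters with $T=1$, this denominator is $\langle S_xS_y\rangle'$. The numerators for $\xi_x$, $\zeta_x$, $\xi_x\xi_y$ and $\zeta_x\zeta_y$ are, respectively, the $\langle\cdot\rangle'$ averages of

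$$Y_xS_y,\qquad A_{x,1}A_{x,-1}S_y,\qquad Y_xY_y,\qquad A_{x,1}A_{x,-1}A_{y,1}A_{y,-1}.$$

By (11), clusters with $T=1$ cause an error $O_2(k^4\delta^2p^2)$ in the denominator and in the first and third numerators. The error is $O_2(k^4\delta^2p^3)$ in the second numerator, and $O_2(k^4\delta^2p^4)$ in the fourth.

The event in (12) contributes $o(p^3)$ to every mean square. Outside it, the denominator is at least $c_0p^2$, and (10) gives

$$\langle\xi_x\rangle=\frac{\pi_{x,1}-\pi_{x,-1}}{\pi_{x,1}+\pi_{x,-1}}+O_2(\eta),\qquad \langle\zeta_x\rangle=\frac{\pi_{x,1}\pi_{x,-1}}{\pi_{x,1}+\pi_{x,-1}}+O_2(p\eta),$$

$$\langle\xi_x\xi_y\rangle=O(k^3p)+O_2(\eta),\qquad \langle\zeta_x\zeta_y\rangle=O_2(p^2).$$

By (9), for $k$-SAT the first fraction is $pB_x+O(k^4p)$. The second fraction is always $O(p)$, and for NAE $k$-SAT it is $\pi/2-\theta pB_x+o(p\eta)$. We take $\theta_0=\pi/2$. Moreover,

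$$\langle R^2\rangle=\operatorname{av}_{x,y}\langle\xi_x\xi_y\rangle^2,\qquad \langle\Phi^2\rangle=\operatorname{av}_{x,y}\langle\zeta_x\zeta_y\rangle^2,$$

and the terms with $x=y$ contribute at most $1/n$. This proves every claim of the lemma except $\mathbf E^*\langle R^2\rangle=o(p^3)+O(k^2/n)$ for NAE $k$-SAT.

That claim needs a cancellation. The clauses of $x$ and those of $y$ are independent, so

$$\mathbf E\big(\langle Y_xY_y\rangle'\big)^2=\langle C_xC_y\rangle',\qquad\text{where } C_z(c,c')=\mathbf E[Y_z(c)Y_z(c')].$$

By (13), with $d=d_{z,1}=d_{z,-1}$,

$$C_z=2\big(1-q_c-q_{c'}+q^2(f+R)^{k-1}\big)^d-2\big(1-q_c-q_{c'}+q^2(f-R)^{k-1}\big)^d .$$

For non-exceptional pairs, the mean value theorem gives $|C_z|=O(p^2\cdot dq^2k|R|)=O(k^2p^3|R|)$.

Let $r(n,m)$ denote $\mathbf E^*\langle R^2\rangle$ for $F(n,m)$. Dividing by the denominator, and using $k^8\delta^4=o(p^3)$, we obtain

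$$r(n,m)\le O(k^4p^2)\max_{0\le m-m'=O(k/p)}r(n-2,m')+o(p^3)+O(k^2/n).$$

The same argument applies to $r(n-2,m')$, since the resulting parameters remain in the range of Lemma 1. Tidiness gives $r(n-4,\cdot)=O(\delta)$. Two applications therefore yield

$$r(n,m)=O(k^8p^4\delta)+o(p^3)+O(k^2/n),$$

as required. $\square$

## 8 Proofs of Lemmata 3 and 4

**Proof of Lemma 3.** Let $\mathcal S_i$ consist of the members of $\mathcal S$ that falsify the first $i$ literals. Suppose that $|\mathcal S_i|>2^{-k/10}|\mathcal S|$, and consider the average value of the next literal over $\mathcal S_i$. Its mean square is the average overlap within $\mathcal S_i$, which is at most $5\sqrt\delta$. So $|\mathcal S_{i+1}|\le\frac34|\mathcal S_i|$ except with conditional probability $20\sqrt\delta$.

Since $(3/4)^{1/4}<2^{-1/10}$, the set can stay above $2^{-k/10}|\mathcal S|$ only if at least $k/4$ of the first $\lceil k/2\rceil$ steps fail. This has probability at most $2^k(20\sqrt\delta)^{k/4}\le2^{-k^2/20}$. The same argument bounds the members that make all the literals true. $\square$

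**Proof of Lemma 4.** For a tidy formula, $\Delta_a>1$ requires $W>K$, and it requires more than half of the representatives to violate $a$. By Lemma 3 this has probability at most $2^{-k^2/25}$. Since $\Delta_a\le n$, the lemma follows when $k\ge(\ln n)^{2/3}$.

Assume now that $k<(\ln n)^{2/3}$, so that $2^k=n^{o(1)}$. Let $N=\lceil(k/p)\ln^2n\rceil$ and $J=\lceil\log_2n\rceil$.

For $0\le i\le J$, let $\mathfrak F_i$ be the class of random formulas on $n-i$ variables, with independent uniform literals, that have prescribed numbers of clauses as follows:

- between $m_--1-iN$ and $m_+$ clauses of length $k$;
- at most $iN$ clauses of length $k-1$.

Lemma 1 applies to the clauses of length $k$ in each of these formulas. Let $\mu_i$ be the maximum of $\mathbf E\Delta_a^2$ over $F\in\mathfrak F_i$ and new random clauses $a$ of length $k-1$ or $k$.

Take $F\in\mathfrak F_i$ with $i<J$. Split $a$ into its first $20$ literals $a^\circ$ and the remainder $a'$. Each part implies $a$, so $\Delta_a\le\min(\Delta_{a^\circ},\Delta_{a'})$. The two parts are independent. Applying Lemma 3 to $a'$ gives

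$$\mathbf E[\Delta_a^2;\,\Delta_a>1]\le2^{-k^2/25}\,\mathbf E\Delta_{a^\circ}^2+O(n^{-20}). \tag{14}$$

Call a variable *clean* if it occurs in no short clause, at most once in each clause, and at most $N$ times in total. By Chernoff's bound, at most $n^{0.2}$ variables are not clean, except with negligible probability. So with probability $1-O(n^{-15})$, the clause $a^\circ$ contains a clean variable $x$ and at least one other variable.

Let $F_x$ consist of the clauses that avoid $x$. Let $b_1,\dots,b_d$ be the remaining clauses with $x$ deleted. If $F_x$ is tidy, then $W(F)\le W(F_x)$. Also, every solution of $F_x\wedge b_1\wedge\dots\wedge b_d$ extends to a solution of $F\wedge a^\circ$, because we can use $x$ to satisfy $a^\circ$. Therefore

$$\Delta_{a^\circ}\le\sum_{t=1}^d\big[X(F_x\wedge b_1\wedge\dots\wedge b_{t-1})-X(F_x\wedge b_1\wedge\dots\wedge b_t)\big].$$

Fix one of the $20$ positions of $a^\circ$. Condition on its variable $x$ and on the positions of $x$ in $F$, which determine whether $x$ is clean. If it is, each summand above is the effect of a new random clause on a member of $\mathfrak F_{i+1}$. The sum then has mean square at most $d^2\mu_{i+1}$.

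Since $\mathbf Ed^2=O(k^24^k)$, summing over the $20$ positions gives

$$\mathbf E\Delta_{a^\circ}^2\le8^k\mu_{i+1}+1. \tag{15}$$

By (14) and (15), $\mu_i\le2+\mu_{i+1}/4$. Since $\mu_J\le n^2$, we get $\mu_1\le7$. Using (14) and (15) once more, with $i=0$, proves the lemma. $\square$

## 9 Proofs of Lemmata 1 and 2

For an overlap $\rho$, put $t=|\rho|$ and $\alpha=(1-t)/2$. With $h$ the entropy function, let

$$\Gamma(t)=\ln2-h(\alpha)-(1-\alpha)^k\ln2 .$$

We claim that

$$\Gamma(t)\ge7\delta\ \text{ for }4\sqrt\delta\le t\le1-2\delta,\qquad \Gamma(t)\ge-2^{1-k}\ \text{ for }t\ge1-2\delta. \tag{16}$$

For $t\le0.9$, use $\ln2-h(\alpha)\ge t^2/2$. The term $(1-\alpha)^k$ is at most $e2^{-k}=o(\delta)$ if $t\le1/k$, and at most $0.95^k=o(k^{-2})$ otherwise.

For $1/k\le\alpha\le0.05$, we have $\Gamma\ge(1-1/e)\ln2-h(0.05)>0.2$.

For $\alpha\le1/k$, we have

$$\Gamma\ge\alpha\big(k(1-k\alpha/2)\ln2-\ln(e/\alpha)\big).$$

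This is $\Omega(1)$ if $\alpha\ge1/(100k)$. It is at least $\alpha(0.095k\ln2-1)\ge7\delta$ if $\delta\le\alpha\le1/(100k)$. If $\alpha\le\delta$, it is at least $-2^{-k}e^{k^2\delta}$, because $\alpha(\ln(e/\alpha)-y)\le e^{-y}$ for all $y$. This proves (16).

**Proof of Lemma 1.** Two assignments with overlap $\rho$ both violate a random clause with probability at most $p((1-\alpha)^k+2^{-k})$. Since $pm\ge n'(\ln2-2\delta)$, the expected number of pairs of solutions with this overlap is at most

$$\exp\Big(n'(\ln2+h(\alpha))-pm\big(2-(1-\alpha)^k-2^{-k}\big)\Big)\le e^{n'(5\delta-\Gamma(t))}.$$

By (16), property (T1) fails with probability at most $(n+1)e^{-2n'\delta}$.

Suppose that (T1) holds, but the cluster of some solution $\sigma$ has more than $\delta n'$ free variables. Each solution in this cluster differs from $\sigma$ on a set of size at most $\delta n'$. So some union $U$ of these sets has size $\beta n'$ with $\delta<\beta\le2\delta$.

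A clause with exactly one position in $U$ must remain satisfied when we flip all of $U$ in $\sigma$. This is because, on that clause, the flipped assignment agrees with some solution. Every clause must therefore avoid two disjoint events, of probabilities $p$ and $pk\beta(1-\beta)^{k-1}$.

The expected number of such pairs $(\sigma,U)$ with a given $\beta$ is at most

$$\exp\Big(n'\big(2\delta+h(\beta)-(1-o(1))k\beta\ln2\big)\Big)\le e^{-2n'\delta},$$

since $h(\beta)\le\beta(1+0.9k\ln2)$. Summing over $\beta$ completes the proof. $\square$

**Proof of Lemma 2.** Give a clause whose literals have values $y\in\{\pm1\}^k$ a weight $\lambda(y)$. For NAE $k$-SAT, $\lambda$ is the indicator that the clause is satisfied. For $k$-SAT,

$$\lambda(y)=1-\frac{\mathbf 1[y_1=\dots=y_k=-1]+p\sum_iy_i}{1-kp}.$$

In both cases $\lambda$ is nonnegative, vanishes on violated clauses, and has no Fourier terms of degree one. For two assignments with overlap $\rho$, the weights $\lambda,\lambda'$ of a random clause satisfy

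$$\frac{\mathbf E[\lambda\lambda']}{(\mathbf E\lambda)^2}\le1+(1+O(kp))\,p\,\Psi(t),\qquad \Psi(t)=p\sum_j\binom kjt^j .$$

The sum runs over $j\ge2$ for $k$-SAT, and over even $j\ge2$ for NAE $k$-SAT. In either case $\Psi(t)\le\min(1,k^2t^2)(1-\alpha)^k$.

Let $Z$ be the sum, over all assignments, of the product of the clause weights in $F(n,m_-)$. Since $kp=o(\delta)$,

$$\frac{\mathbf EZ^2}{(\mathbf EZ)^2}\le\mathbf E_\rho\exp\big(n(\ln2-\delta/2)\Psi(|\rho|)\big),$$

where $\rho$ is the overlap of two independent uniform assignments.

For $t\le0.9$, the exponent is $o(1)\cdot n\rho^2$. This range contributes at most $1+o(1)$, because $\mathbf E e^{\gamma n\rho^2/2}\le(1-\gamma)^{-1/2}$ for $0\le\gamma<1$.

By (16), each overlap with $t>0.9$ contributes at most

$$\exp\big(-n\Gamma(t)-n\delta(1-\alpha)^k/2\big)\le e^{-n\delta/3}.$$

Hence w.h.p. $Z\ge\mathbf EZ/2$, while the pairs with $t>0.9$ contribute at most $e^{-n\delta/4}(\mathbf EZ)^2$ to $Z^2$.

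The formula is also tidy w.h.p. Writing $Z_c$ for the weight of the cluster $c$, the Cauchy–Schwarz inequality gives

$$W\ge \frac{Z^2}{\sum_cZ_c^2}\ge \frac{e^{n\delta/4}}4\ge e^{n\delta/5}.\qquad\square$$

## 10 Conclusions

For $k\to\infty$ with $k\le2\log_2n$, the moment at which a random formula loses its last solution has two sources of randomness at leading order. One is a quadratic statistic of the literal degrees, which gives the Gaussian term. The other is the lifetime of the last few clusters, which gives the Gumbel term. Symmetry under complementation shrinks the first by a factor of $2^{k+1}$ and only halves the second.

Three questions remain open here.

1. For fixed large $k$, is $M$ exactly asymptotically Gaussian? A proof along these lines would have to replace $g$ by a statistic of deeper neighborhoods.
2. Does hypergraph 2-colorability have the same window as NAE $k$-SAT? Without random signs, Section 7 would also have to control the imbalance between the color classes.
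3. Is there an explicit expression for $m^*$ that is accurate to within the window?
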